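# The optimal liquid range of continuous coloring without random shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous coloring, each vertex of a sparse random graph receives an angle, and neighbours must be at least $2\pi/q$ apart. Cavaliere, Lesieur and Ricci-Tersenghi postponed the loss of ergodicity by reweighting the solutions with a pair interaction, after removing the crystal with random shifts. We determine, up to a constant factor and for large $q$, how far this strategy can go without shifts, where both the crystal and the glass must be avoided. Call the model liquid when its point-to-set correlations vanish on the Erdős–Rényi graph with $\alpha$ constraints per variable. The uniform measure first ceases to be liquid at $\alpha=\Theta(q)$. We construct an interaction that stays liquid up to $0.47\,q(\ln q)^{2/3}$. We also prove that no bounded, rotation-invariant interaction between neighbours stays liquid throughout $\alpha\le 2.41\,q(\ln q)^{2/3}$. For hard spheres on a random graph in any fixed dimension $D$, with interactions of range $R$ diameters, the optimum is of order $q^D\min\{R^2,(\ln q)^{2/(D+2)}\}$. The optimal order is attained by an interaction whose liquid ends in a purely dynamical transition.

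## I. Introduction

The continuous coloring problem asks for angles $x_i$ on the vertices of a graph such that adjacent angles differ by at least $\theta=2\pi/q$. It is the one-dimensional case of the hard-sphere model of Mari, Krzakala and Kurchan [2].

Cavaliere, Lesieur and Ricci-Tersenghi [1] gave each solution a weight $\prod_{(ij)}f(x_i-x_j)$ and tuned $f$ numerically to delay the dynamical transition. In a discretized model with $q=20$, a short-range attraction moved the threshold from $34.63$ to $37.71$ constraints per variable. The algorithmic consequences were studied in [3]. Similar optimizations exist for hard spheres in infinite dimension [4] and for hypergraph bicoloring [5].

The computation of [1] does not describe the equilibrium measure of the problem just stated, because that measure crystallizes. Following Mézard, Parisi, Tarzia and Zamponi [6], one discards the crystal by imposing translation invariance, or by putting a random shift on each edge. Shifts change the set of solutions. For instance, proper $q$-colorings no longer solve the problem.

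We therefore ask the question of [1] for the original constraints: how long can a pair interaction keep the Gibbs measure in a single ergodic state? The answer differs from the picture in [1] in three ways:

- the gain over the uniform measure is unbounded as $q$ grows;
- it is achieved by a wide, soft repulsion, while any modification confined to a bounded number of diameters gains at most a constant factor;
- the best threshold is smaller, by a diverging factor, than the tree threshold of the uniform measure, which is at least of order $q\ln q$.

Several earlier ideas enter. The modulation instability on random graphs is discussed in [7], and the relation between the sign of a potential's Fourier transform and crystallization in [8]. Yoshino [9] observed that a two-body potential must be flat for his disorder-free model to be locally stable against crystallization. Many-body potentials designed to forbid crystals appear in [10].

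On the rigorous side, Gerschenfeld and Montanari [11] showed that reconstruction on a random graph can differ from reconstruction on its limiting tree. Coja-Oghlan, Kapetanopoulos and Müller [12] connect the two for finite alphabets, under a concavity assumption that no interaction considered here satisfies (see Lemma 8). Our way of detecting a crystal is closest to Shriver's treatment of the Ising model [13]. As there and in [14], non-reconstruction replaces a second moment optimization. We know of no earlier bound on the liquid range that is uniform over interactions.

### A. Main results and structure of the paper

We measure lengths in units of the diameter and work on a $D$-dimensional torus of side $q$. Continuous coloring is the case $D=1$. An *interaction* is a bounded, even, nonnegative function of $x_i-x_j$ that vanishes on the hard core. We write $\alpha_{\rm liq}(f)$ for the point where the unshifted model first ceases to be liquid, and $\alpha_d(f)$ for the tree threshold computed in [1]. Section II gives the precise definitions.

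**Theorem 1.** *Fix $D\ge1$. There are positive constants $C_1,C_2,q_0$ such that, for all $q\ge q_0$ and $1\le R\le\infty$,*

$$
C_1\;\le\;\frac{\sup\{\alpha_{\rm liq}(f):\ f\text{ has range at most }R\}}{q^D\min\{R^2,(\ln q)^{2/(D+2)}\}}\;\le\;C_2 .
$$

*For $D=1$ and $R=\infty$ one can take $C_1=0.47$ and $C_2=2.406$. The uniform measure, which is the case $R=1$, has $\alpha_{\rm liq}\le(1.151+o(1))q$ when $D=1$.*

The exponent has a simple origin. Let $\rho=2\alpha/q^D$ be the density of neighbours. Stability against crystallization forces $f(x)\lesssim |x|^2/\rho$ on average over small cells, so every particle digs a hole of radius at least of order $\sqrt\rho$. The hole expels about $\rho^{1+D/2}$ neighbours, and reconstruction occurs once this number exceeds a multiple of $\ln q$.

The second result shows that the transition studied in [1] occurs at equilibrium, with identical particles and no shifts.

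**Theorem 2.** *Fix $D\ge1$. There is $\eta>0$ such that, for every large $q$, an explicit interaction $f$ has*

$$\alpha_{\rm liq}(f)=\alpha_d(f)=\Theta\big(q^D(\ln q)^{2/(D+2)}\big).$$

*Its free entropy keeps the paramagnetic value for all $\alpha\le(1+\eta)\alpha_d(f)$, and its Kesten–Stigum threshold is at least $q^{2D-o(1)}$.*

Section III bounds $\alpha_{\rm liq}$ for a given interaction. Section IV optimizes these bounds and proves the theorems. The appendices contain the tree recursion, the contiguity argument, and the two estimates needed only for Theorem 2.

## II. The model

### A. Definition of the model

Let $q>3$ be real, $\mathbb T=(\mathbb R/q\mathbb Z)^D$ and $V=q^D$. Let $u=dx/V$ be the uniform law on $\mathbb T$, and $|x|$ the Euclidean distance to $0$. Put

$$c=2\alpha,\qquad p=c/N,\qquad \rho=c/V,\qquad \varphi(s)=s\ln s-s+1 .$$

Under the law $\mathbb Q$, the graph $G$ has $N$ vertices, and each pair belongs to the edge set $E$ independently with probability $p$. The limit $N\to\infty$ is always taken first, and "w.h.p." refers to it.

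#### 1. Biased measure

An interaction is a bounded, measurable, even function $f\ge0$ on $\mathbb T$, with $f(x)=0$ for $|x|<1$ and $\int f\,du=1$. It has range at most $R$ if it is constant on $\{|x|\ge R\}$. The Gibbs measure is

$$\mu_G(dx)=\frac1{Z_G}\prod_{(ij)\in E}f(x_i-x_j)\;u^{\otimes N}(dx).$$

With this normalization, the paramagnetic value of the free entropy $N^{-1}\ln Z_G$ is $0$. The Fourier coefficients of $f$ are

$$\lambda_k=\int f(x)\cos(k\cdot x)\,du,\qquad k\in(2\pi/q)\mathbb Z^D .$$

Let $\Delta_{i,r}(G,x)$ be the total variation distance between $u$ and the conditional law of $x_i$ given all variables at graph distance at least $r$ from $i$. The model is **liquid** at $\alpha$ if

$$\lim_{r\to\infty}\limsup_{N\to\infty}\ \mathbb E_{\mathbb Q}\int\Delta_{1,r}\,d\mu_G=0,$$

where the integral is read as $1$ when $Z_G=0$. This is the usual point-to-set criterion for ergodicity [11,15]. We set

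$$\alpha_{\rm liq}(f)=\sup\{\alpha:\text{ the model is liquid at every }\alpha'<\alpha\}.$$

#### 2. Planted model

We shall plant crystals as well as liquids. A *balanced pair* $(\nu,w)$ consists of a probability law $\nu=m\,u$, with $\ln m$ bounded, and a bounded symmetric kernel $w\ge0$ satisfying $\int w(x,y)\nu(dy)=1$ for all $x$. Let $W$ and $W_0$ be the operators on $L^2(\nu)$ with kernels $w$ and $w-1$, and let $\lambda=\|W_0\|$. The pair $(u,f)$, meaning $w(x,y)=f(x-y)$, has $\lambda=\max_{k\ne0}|\lambda_k|$.

Under the planted law $\mathbb P$, the $x_i$ are independent with law $\nu$, and each edge is then present with probability $p\,w_{ij}$, where $w_{ij}=w(x_i,x_j)$. Define

$$L_G(x)=\prod_{(ij)\in E}w_{ij}\prod_{(ij)\notin E}\frac{1-pw_{ij}}{1-p},\qquad L_G=\int L_G(x)\,\nu^{\otimes N}(dx).$$

Then $L_G=\mathbb P(G)/\mathbb Q(G)$, and the posterior law of $x$ is $\mu^{\rm pl}_G=L_G(x)\nu^{\otimes N}/L_G$. In particular,

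$$\mathbb P(L_G<1/N)\le 1/N. \tag{1}$$

The corresponding broadcast lives on a Galton–Watson tree with Poisson$(c)$ offspring. The root has law $\nu$, and each child of a vertex with value $x$ has law $w(x,\cdot)\nu$. Let $\tau_r$ be the expected total variation distance between $\nu$ and the law of the root given the tree and the values at depth $r$. The pair is *non-reconstructible* if $\tau_r\to0$. By thinning the tree, this property persists when $c$ decreases.

### B. Phase diagram

#### 1. Three auxiliary thresholds

We associate three numbers with an interaction.

- The dynamical threshold $\alpha_d(f)$ is the supremum of the $\alpha$ at which $(u,f)$ is non-reconstructible.
- The modulation threshold is $\alpha_{\rm mod}(f)=1/(2\sup_{k\ne0}\lambda_k)$.
- The annealed threshold $\alpha_{\rm ann}(f)$ is the supremum of the $\alpha$ such that every probability density $m$ satisfies

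$$\alpha\iint\big(f(x-y)-1\big)m(x)m(y)\,du\,du\le\int m\ln m\,du. \tag{2}$$

If $c\lambda_k^2>1$, the sum of $(c\lambda_k)^{-r}e^{ik\cdot x_v}$ over the vertices at depth $r$ is an unbiased estimator of $e^{ik\cdot x_{\rm root}}$ with bounded variance. Reconstruction is then possible. This Kesten–Stigum bound [16] gives $c\lambda^2<1$ whenever $\alpha<\alpha_d(f)$.

**Proposition 3.** *Every interaction satisfies*

$$\alpha_{\rm liq}(f)\le\min\{\alpha_d(f),\ \alpha_{\rm mod}(f)+\tfrac12\}.$$

*If $f$ is upper semicontinuous and positive on $\{|x|>1\}$, then also*

$$\alpha_{\rm liq}(f)\ge\min\{\alpha_d(f),\ \alpha_{\rm ann}(f)\}.$$

#### 2. Uniform measure

For $D=1$ the uniform measure has $\lambda_k=-2\sin k/((q-2)k)$. The maximum of $-\sin k/k$ is $0.21723\ldots$, so Proposition 3 gives the last assertion of Theorem 1.

The effect is already visible at $q=20$. The mode $k=7\pi/5$ gives $\alpha_{\rm liq}<21.4$, whereas the continuum extrapolation in [1] is $\alpha_d\approx32.4$.

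## III. Determination of the liquid threshold

This section proves Proposition 3. It uses two lemmas, proved in Appendices A and B.

**Lemma 4.** *(a) Let $\sigma^2=\int(f-1)^2du$. If $c\lambda^2(2+3c\sigma^2e^{c\sigma^2})<1$, then $(u,f)$ is non-reconstructible.*

*(b) If $\alpha<\alpha_d(f)$, then every balanced pair with $m$ and $w$ close enough to $1$ and $f$ in the uniform norm is non-reconstructible and has $c\lambda^2<1$.*

Write $\mathbb P\triangleleft\mathbb Q$ if every graph property that holds w.h.p. under $\mathbb Q$ also holds w.h.p. under $\mathbb P$.

**Lemma 5.** *If a balanced pair is non-reconstructible and $c\lambda^2<1$, then $\mathbb P\triangleleft\mathbb Q$. If moreover $w(x,y)>0$ whenever $|x-y|>1$, then also $\mathbb Q\triangleleft\mathbb P$.*

### A. Properties of a liquid

**Lemma 6.** *If the model is liquid at $\alpha$, then $(u,f)$ is non-reconstructible at $\alpha$. Moreover, for each $\gamma>0$, $Z_G\le e^{\gamma N}$ w.h.p. under $\mathbb Q$.*

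*Proof.* By definition, $Z_G>0$ w.h.p. Fix $n$ and $r$. The balls of radius $r$ around $1,\dots,n$ are w.h.p. disjoint, and conditioning on the variables outside their interiors makes $x_1,\dots,x_n$ independent. Their joint law is therefore within $\sum_{i\le n}\int\Delta_{i,r}\,d\mu_G$ of $u^{\otimes n}$. Letting $N\to\infty$ and then $r\to\infty$ gives

$$\big\|\mu_G\big((x_1,\dots,x_n)\in\cdot\big)-u^{\otimes n}\big\|_{\rm TV}\to0\quad\text{in probability.} \tag{3}$$

Let $T$ be a tree on $\{1,\dots,n\}$, rooted at $1$, of depth at most $r$. Call its vertices of depth less than $r$ *interior*. Let $A_T$ be the event that the edges of $G$ touching the interior are exactly those of $T$. Let $A^0_T$ be the event that the interior vertices are isolated. Adding the edges of $T$ maps $\mathbb Q(\cdot\,|A_T^0)$ to $\mathbb Q(\cdot\,|A_T)$.

Since $\mathbb Q(A^0_T)$ has a positive limit, (3) also holds given $A_T^0$. Adding $T$ reweights the Gibbs measure by the bounded function $\prod_{(ij)\in T}f(x_i-x_j)$, whose $u^{\otimes n}$-integral is $1$. Given $A_T$, the law of $(x_1,\dots,x_n)$ therefore converges in total variation to the broadcast on $T$. On $A_T$, the quantity $\Delta_{1,r}$ is the same function of the depth-$r$ values as on the tree. Summing over the shapes of $T$, we obtain $\mathbb E_{\mathbb Q}\int\Delta_{1,r}\,d\mu_G\to\tau_r$. Hence $\tau_r\to0$.

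For the second claim, let $U(x)$ be the average of $f(x_i-x_j)-1$ over all pairs $i<j$. By (3) with $n=4$ and exchangeability, $\int U^2d\mu_G\to0$ in probability. So for any $\delta>0$, w.h.p. at least half of $Z_G$ comes from $\{U\le\delta\}$. The expected contribution of this set is

$$\int_{U\le\delta}\ \prod_{i<j}\big(1+p(f(x_i-x_j)-1)\big)\,du^{\otimes N}\le e^{\alpha\delta N}.$$

Markov's inequality finishes the proof. ∎

In particular, $\alpha_{\rm liq}\le\alpha_d$.

### B. Planting a crystal

Fix $k\ne0$ and let $e_k(x)=\sqrt2\cos(k\cdot x)$. For small $\varepsilon$ put

$$b=1+\varepsilon\lambda_ke_k,\qquad z_\varepsilon=1+\varepsilon^2\lambda_k,\qquad m=\frac{(1+\varepsilon e_k)\,b}{z_\varepsilon},\qquad w(x,y)=\frac{z_\varepsilon f(x-y)}{b(x)b(y)} .$$

This is a balanced pair, because $\int f(x-y)(1+\varepsilon e_k(y))\,u(dy)=b(x)$. By construction,

$$Z_G\,\mu_G(dx)=L_G\,e^{S(G,x)}\mu_G^{\rm pl}(dx), \tag{4}$$

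where

$$S=\sum_{(ij)\in E}\ln\frac{b(x_i)b(x_j)}{z_\varepsilon}-\sum_i\ln m(x_i)-\sum_{(ij)\notin E}\ln\frac{1-pw_{ij}}{1-p}.$$

The contribution of the non-edges is $p\sum_{i<j}(w_{ij}-1)+O(1+|E|/N)$, which is $o(N)$ in $\mathbb P$-probability. The other two sums have variance $O(N)$. Thus $S/N$ converges in $\mathbb P$-probability to

$$\gamma_\varepsilon=c\int m\ln b\,du-\frac c2\ln z_\varepsilon-\int m\ln m\,du .$$

Up to $O(\varepsilon^3)$, the two integrals equal $\varepsilon^2(\lambda_k+\lambda_k^2/2)$ and $\varepsilon^2(1+\lambda_k)^2/2$. Hence

$$\gamma_\varepsilon=\frac{\varepsilon^2}2(1+\lambda_k)\big((c-1)\lambda_k-1\big)+O(\varepsilon^3). \tag{5}$$

Given $G$, the planted configuration has law $\mu^{\rm pl}_G$. So (1) and (4) imply, for each $\delta>0$,

$$Z_G\ge e^{(\gamma_\varepsilon-\delta)N}\quad\text{w.h.p. under }\mathbb P. \tag{6}$$

Now suppose that $\alpha_{\rm mod}+\frac12<\alpha<\alpha_{\rm liq}$. Some $\lambda_k>0$ satisfies $(c-1)\lambda_k>1$, so $\gamma_\varepsilon>0$ for small $\varepsilon\neq0$ by (5). Since $\alpha<\alpha_d$, Lemmas 4(b) and 5 give $\mathbb P\triangleleft\mathbb Q$ for small $\varepsilon$. Then (6) contradicts Lemma 6. This proves the upper bound in Proposition 3.

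### C. Below the crystal and the glass

From now on, $\mathbb P$ is the planted law of $(u,f)$, which is the case $\varepsilon=0$. The next lemma is a version of the transfer argument of Achlioptas and Coja-Oghlan [17].

**Lemma 7.** *Suppose that $f$ is upper semicontinuous, $\alpha<\alpha_{\rm ann}(f)$ and $\mathbb Q\triangleleft\mathbb P$. Then $N^{-1}\ln Z_G\to0$ in $\mathbb Q$-probability. Moreover, if a set $\mathcal B$ of pairs $(G,x)$ has exponentially small $\mathbb P$-probability, then $\mu_G(\mathcal B)\to0$ in $\mathbb Q$-probability.*

*Proof.* By (6) and contiguity, $Z_G\ge e^{-\delta N}$ w.h.p. for each $\delta>0$. We may assume $|E|\le cN$, and then $S\le\alpha NU(x)+O(1)$.

Choose $s>1$ with $s\alpha<\alpha_{\rm ann}$. Up to $O(1/N)$, $U$ is a bounded upper semicontinuous function of the empirical measure. Sanov's theorem, Varadhan's upper bound [18] and (2) give $\mathbb E_{\mathbb P}\,e^{s\alpha NU}\le e^{o(N)}$. By (4) and Hölder's inequality,

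$$\mathbb E_{\mathbb Q}\big[Z_G\,\mu_G(\mathcal B);\,|E|\le cN\big]=\mathbb E_{\mathbb P}\big[e^S;\,\mathcal B,\,|E|\le cN\big]\le e^{o(N)}\,\mathbb P(\mathcal B)^{1-1/s}.$$

Markov's inequality gives both claims. For the first, take $\mathcal B$ to be the whole space. ∎

Let $f$ be as in the second part of Proposition 3, and let $\alpha<\min\{\alpha_d,\alpha_{\rm ann}\}$. By Lemma 5, Lemma 7 applies.

Fix $r$ and $K$. If the ball of radius $r$ around $i$ is a tree and all its vertices have degree at most $K$ in $G$, let $\tilde\Delta_i$ be $\Delta_{i,r}$ computed on that tree. Otherwise, or if the boundary values have zero weight, let $\tilde\Delta_i=1$. The planted model converges locally to the broadcast (Appendix B, Step 1). So the limit of $\mathbb E_{\mathbb P}\tilde\Delta_1$ is at most $\tau_r+\delta$ when $K$ is large.

Changing one edge or one variable changes $\sum_i\tilde\Delta_i$ by $O_{K,r}(1)$. Given $x$, the edge-exposure martingale thus has bounded increments and total conditional variance $O(N)$. Changing one variable also changes $\mathbb E_{\mathbb P}[\sum_i\tilde\Delta_i\,|\,x]$ by $O(1)$, since the two graphs can be coupled to differ in $O(1)$ edges on average. The Freedman and Azuma inequalities show that

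$$\mathcal B=\Big\{\sum_i\tilde\Delta_i>(\tau_r+2\delta)N\Big\}$$

has exponentially small $\mathbb P$-probability. Lemma 7 now gives $\limsup_N\mathbb E_{\mathbb Q}\int\Delta_{1,r}\,d\mu_G\le\tau_r$. The model is liquid, and Proposition 3 is proved.

## IV. Optimizing the liquid threshold

In this section, constants depend only on $D$, and $o(1)$ refers to $q\to\infty$.

### A. Stability forces a wide hole

Put $a_0=1/(2\sqrt D)$ and tile $\mathbb T$ by a grid of cubes of side $a\le a_0$. For cubes $A$ and $B$, let $f_{AB}$ be the average of $f(x-y)$ over $A\times B$. Let $j(A,B)$ be the least number of steps between face-adjacent cubes needed to go from $A$ to $B$.

**Lemma 8.** *If $\lambda_k\le\beta/V$ for all $k\ne0$, then $f_{AB}\le\beta a^{-D}j(A,B)^2$.*

*Proof.* By Parseval's identity, the quadratic form

$$\mathcal Q(\chi)=\beta\int\chi^2dx-\iint f(x-y)\chi(x)\chi(y)\,dx\,dy$$

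is nonnegative on functions of mean zero. Hence $\sqrt{\mathcal Q}$ is a seminorm on them. Put $\chi_A=a^{-D}\mathbf 1_A$. The union of two adjacent cubes has diameter at most $a\sqrt{D+3}\le1$, so $f_{AB}=0$ when $j(A,B)\le1$. For $A\ne B$ it follows that

$$\mathcal Q(\chi_A-\chi_B)=2\beta a^{-D}+2f_{AB},$$

and this equals $2\beta a^{-D}$ for adjacent cubes. The triangle inequality along a shortest path gives the claim. ∎

This is the familiar Schoenberg argument for the quadratic growth of negative definite functions. Taking $\beta=0$ shows that every interaction has some $\lambda_k>0$ with $k\neq0$, which is why the assumptions of [12] fail.

If $\frac12<\alpha<\alpha_{\rm liq}(f)$, Proposition 3 allows us to take

$$\beta=V/(c-1). \tag{7}$$

Suppose that $f$ has range $R\le\ln q$, and choose $a\in[a_0/2,a_0]$. For a suitable constant $C$, all pairs with $j(A,B)\ge CR$ have the same value of $f_{AB}$, and some pair has $j(A,B)=\lceil CR\rceil$. By Lemma 8, every $f_{AB}$ is then $O(\beta R^2)$. These numbers average to $1$, so (7) gives

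$$\alpha_{\rm liq}(f)=O(VR^2). \tag{8}$$

### B. A wide hole forces reconstruction

**Lemma 9.** *Partition $\mathbb T$ into $n$ cells of equal volume. Suppose that the average of $f(x-y)$, over $x$ and $y$ in a common cell, is at most $t<1$. Then $\alpha_d(f)\,\varphi(t)\le n\ln n$.*

*Proof.* Let $\alpha<\alpha_d$ and $t<t'<1$. Under $\mathbb P$, the planted values split the vertices into $n$ classes that w.h.p. contain at most $t'\alpha N/n$ internal edges in total.

Any partition into $n$ classes has at least $N^2/(2n)-N/2$ internal pairs. By the Chernoff bound, the $\mathbb Q$-probability that some partition has so few internal edges is at most

$$n^N\exp\big(-N\alpha\varphi(t')/n+O(1)\big).$$

By Lemma 5 this cannot tend to zero. Let $t'\downarrow t$ and $\alpha\uparrow\alpha_d$. ∎

*Proof of the upper bound in Theorem 1.* Fix $K>0$ and choose $\alpha$ so that $\rho=K(\ln q)^{2/(D+2)}$. Suppose that, for arbitrarily large $q$, some interaction has $\alpha_{\rm liq}(f)>\alpha$. Set

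$$b_0^2=\frac{6a_0^D}{7D^2},\qquad n_0=\lfloor b_0\sqrt\rho\rfloor,\qquad n_1=\Big\lceil\frac q{n_0a_0}\Big\rceil,\qquad a=\frac q{n_0n_1}.$$

Then $a\le a_0$ and $a\to a_0$. Group the cubes into $n=n_1^D$ cubic cells, each with $n_0$ cubes per side. Within a cell, the average of $j(A,B)^2$ is at most $D^2n_0^2/6$. By Lemma 8 and (7), the hypothesis of Lemma 9 holds with $t=\frac17+o(1)$. Therefore

$$\frac{\rho V}2\,\varphi(1/7)\le(1+o(1))\frac{V\ln V}{(a_0b_0\sqrt\rho)^D},\qquad\text{so}\qquad K^{1+D/2}\le\frac{2D}{\varphi(1/7)\,(a_0b_0)^D}.$$

This bounds $K$. For $D=1$ it gives $K^{3/2}\le10.551$, hence $K/2<2.406$. Together with (8), this proves the upper bound for every $R$. ∎

### C. An interaction of optimal order

Let $\psi(x)=\prod_{i\le D}\sqrt2\cos(\pi x_i)$ on $[-\frac12,\frac12]^D$, with $\psi=0$ elsewhere, and let $g=\psi*\psi$ on $\mathbb R^D$. The function $g$ is nonnegative, $C^2$, positive definite and supported in $[-1,1]^D$. For $x\ne0$,

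$$0<1-g(x)=\tfrac12\|\psi-\psi(\cdot-x)\|_2^2\le\tfrac{\pi^2}2|x|^2. \tag{9}$$

For $D=1$, $g(x)=(1-|x|)\cos\pi x+\pi^{-1}\sin\pi|x|$ on $[-1,1]$. Direct integration gives, in any dimension,

$$\kappa_2:=\int g^2dx=\Big(\frac13+\frac5{2\pi^2}\Big)^D.$$

For $D^{-1/2}\le\ell\le\ln q$, define

$$f_\ell(x)=\frac1z\big(1-g(x/\ell)\big)\mathbf 1_{|x|\ge1}, \tag{10}$$

where $z=1-o(1)$ normalizes. This interaction is upper semicontinuous, positive outside the core, and of range at most $\sqrt D\,\ell$. At $\ell=D^{-1/2}$ it gives the uniform measure.

Write $zf_\ell=1-\tilde g$, where

$$\tilde g=g(\cdot/\ell)+d_\ell,\qquad d_\ell(x)=\big(1-g(x/\ell)\big)\mathbf 1_{|x|<1}.$$

Thus $\tilde g$ is a positive definite function plus a nonnegative one, the classical form of a stable potential [19]. The point is that the nonnegative part has integral $O(\ell^{-2})$, by (9).

*The crystal.* For $s,t\ge0$,

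$$-(s-1)(t-1)\le\varphi(s)+\varphi(t). \tag{11}$$

By symmetry we need only check $t=1-y<1<s$. Young's inequality gives $(s-1)y\le\varphi(s)+e^y-1-y$, and

$$e^y-1-y\le\sum_{n\ge2}\frac{y^n}{n(n-1)}=\varphi(t).$$

For a probability density $m$, the double integral in (2) equals

$$-\frac1z\iint\tilde g(x-y)(m(x)-1)(m(y)-1)\,du\,du .$$

The positive definite part of $\tilde g$ contributes at most $0$. By (11), the remainder contributes at most $\frac2z\int d_\ell\,du\int m\ln m\,du$. Using (9),

$$\alpha_{\rm ann}(f_\ell)\ge\frac z{2\int d_\ell\,du}\ge\frac{(1-o(1))\,V\ell^2}{\pi^2\int_{|x|<1}|x|^2dx}. \tag{12}$$

*The glass.* Let $J_\ell=\int\tilde g^2dx$. This is at least the volume of the core, and $J_\ell=\kappa_2\ell^D+O(1)$. We have $\sigma^2\le(1+o(1))J_\ell/V$ and $\lambda=O(\ell^D/V)$.

If $c\le(1-\varepsilon)V\ln V/J_\ell$, then $c\lambda^2\le V^{-1+o(1)}$ and $e^{c\sigma^2}\le V^{1-\varepsilon+o(1)}$. Lemma 4(a) applies, so

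$$\alpha_d(f_\ell)\ge(1-o(1))\frac{V\ln V}{2J_\ell}. \tag{13}$$

For the uniform measure in $D=1$, this reads $\alpha_d\ge(\frac14-o(1))q\ln q$, the bound quoted in the introduction.

*Proof of the lower bound in Theorem 1.* Take $\ell=\min\{R/\sqrt D,(\ln q)^{1/(D+2)}\}$. Both (12) and (13) are then at least a constant times $V\ell^2$, and Proposition 3 applies.

For $D=1$ and $R=\infty$, take instead $\ell=1.78(\ln q)^{1/3}$. The two bounds become $(0.481\ldots-o(1))\,q(\ln q)^{2/3}$ and $(0.478\ldots-o(1))\,q(\ln q)^{2/3}$. ∎

### D. A purely dynamical transition

Define

$$\kappa_1=\int\varphi(1-g)\,dx=\sum_{n\ge2}\frac{\int g^n\,dx}{n(n-1)}>\frac{\kappa_2}2 .$$

The following lemma is proved in Appendix C.

**Lemma 10.** *Fix $A>0$ and $0<\varepsilon<1$, and let $\ell=A(\ln q)^{1/(D+2)}$. For large $q$, the interaction $f_\ell$ satisfies:*

*(a) $\mathbb Q\triangleleft\mathbb P$ for all $\alpha\le(1-\varepsilon)\,V\ln V/(\kappa_2\ell^D)$;*

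*(b) $\alpha_d\le(1+\varepsilon)\,V\ln V/(2\kappa_1\ell^D)$.*

*Proof of Theorem 2.* Since $2\kappa_1>\kappa_2$, we can choose $\varepsilon$ and $\eta>0$ so that the bound in (a) exceeds the bound in (b) by a factor $1+\eta$. By (12), $\alpha_{\rm ann}$ exceeds both when $A$ is a large constant.

Proposition 3 then gives $\alpha_{\rm liq}=\alpha_d$, whose order follows from (13) and (b). Lemma 7 and (a) give $N^{-1}\ln Z_G\to0$ for $\alpha\le(1+\eta)\alpha_d$. Finally, the Kesten–Stigum threshold is $1/(2\lambda^2)\ge V^{2-o(1)}$. ∎

## V. Conclusions and outlook

For continuous coloring without shifts and at large $q$, the best pair interaction extends the liquid phase by a factor of order $(\ln q)^{2/3}$. Reaching this order requires a range at least of order $(\ln q)^{1/3}$ diameters. The limit comes from a conflict between the two instabilities: the smoothing that postpones the crystal enlarges the excluded volume, which brings the glass closer.

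Our constants for $D=1$ differ by a factor of about five, and we have not shown that the rescaled optimum converges. The theorems do not locate the optimum at $q=20$. Nor are they hardness results, since a crystal may be easy to find.

The upper bound uses rotation invariance. A one-body field that confines the angles to $q$ values gives discrete coloring, whose reconstruction threshold is of order $q\ln q$ [20]. The bound also uses the restriction to first neighbours. It would be interesting to know whether an invariant interaction between second neighbours can restore a liquid up to order $q\ln q$. The graph range of the bias would then change the order of growth of the threshold, whereas in [5] it changes the third term of the expansion.

## Appendix A: The tree recursion

We prove Lemma 4. Part (b) is a robust non-reconstruction statement in the spirit of Janson and Mossel [21].

Let $w\le B$. For $r\ge1$, let $\eta_r$ be the posterior density of the root, with respect to $\nu$, given the observation at depth $r$. Put

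$$C_r(x,y)=\mathbb E\big[(W\eta_r(x)-1)(W\eta_r(y)-1)\big],\qquad t_r=\int C_r(x,x)\,d\nu .$$

Then $|C_r|\le B$, $\int C_r(x,y)\nu(dy)=0$ and $\iint C_r^2\le t_r^2$.

Under an auxiliary expectation $\mathbb E_0$, let $\Lambda$ be the product of a Poisson$(c)$ number of independent copies of $W\eta_r$, and let $\bar\Lambda=\int\Lambda\,d\nu$. Conditioning the root on $x$ tilts the observation below each child by $W\eta_r(x)$. Bayes' rule and the Poisson generating function therefore give

$$\mathbb E F(\eta_{r+1})=\mathbb E_0\big[\bar\Lambda\,F(\Lambda/\bar\Lambda)\big],\qquad \mathbb E_0\Lambda(x)=1,\qquad\mathbb E_0[\Lambda(x)\Lambda(y)]=e^{cC_r(x,y)} .$$

It follows that

$$(2\tau_{r+1})^2\le\mathbb E_0\|\Lambda-1\|_2^2\le ce^{cB}t_r .$$

Also $t_r\le2B^2\tau_r$. So non-reconstruction is equivalent to $t_r\to0$. Moreover,

$$v_r:=\operatorname{Var}_0\bar\Lambda=\iint\big(e^{cC_r}-1-cC_r\big)\le\tfrac12c^2e^{c\|C_r\|_\infty}\iint C_r^2, \tag{A1}$$

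and the integrand in the middle is nonnegative.

Let $\mathcal A$ be a nonnegative quadratic form with $\mathcal A(1)=0$, whose kernel is bounded by $a$. Then $\mathbb E_0\mathcal A(\Lambda)\le c\,\mathbb E\mathcal A(W\eta_r)+av_r$, and $\mathcal A\le a$ on probability densities. Splitting according to whether $\bar\Lambda\ge1-\delta$ and using Chebyshev's inequality, we obtain

$$\mathbb E\mathcal A(\eta_{r+1})\le\frac{c\,\mathbb E\mathcal A(W\eta_r)+av_r}{1-\delta}+\frac{av_r}{\delta^2}. \tag{A2}$$

*Part (a).* Let $s_r=\sup_{k\ne0}\mathbb E|\hat\eta_r(k)|^2\le1$. By translation invariance,

$$C_r(x,y)=\sum_{k\ne0}\lambda_k^2\,\mathbb E|\hat\eta_r(k)|^2e^{ik\cdot(x-y)} .$$

Hence $\|C_r\|_\infty=t_r\le\sigma^2s_r$ and $\iint C_r^2\le\lambda^2\sigma^2s_r$. Apply (A1) and (A2) with $\mathcal A(\eta)=|\hat\eta(k)|^2$, $a=1$ and $\delta=\frac12$. This gives

$$s_{r+1}\le c\lambda^2\big(2+3c\sigma^2e^{c\sigma^2}\big)s_r,$$

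so $t_r\to0$.

*Part (b).* With $\mathcal A(\eta)=\|W_0\eta\|_2^2$, (A1) and (A2) give

$$t_{r+1}\le\frac{c\lambda^2}{1-\delta}\,t_r+K(c,B,\delta)\,t_r^2 .$$

The norm $\lambda$ is continuous under uniform perturbations of $(m,w)$, and $c\lambda^2<1$ at $(u,f)$. So there is $t_*>0$ such that, for all nearby pairs, $t_r<t_*$ at a single depth implies $t_r\to0$.

Choose $r$ with $2B^2\tau_r<t_*$ for $(u,f)$. The number $\tau_r$ is the total variation distance between the joint law of root and observation and the product of their marginals. At fixed depth the tree is almost surely finite, so $\tau_r$ is continuous in $(m,w)$. The strict inequality therefore persists for nearby pairs. ∎

## Appendix B: Contiguity

We prove Lemma 5. The final step follows the use of small subgraph conditioning for block models in [22].

For two configurations $x,x'$, put $y_i=(x_i,x_i')$ and

$$h(y_i,y_j)=\big(w(x_i,x_j)-1\big)\big(w(x'_i,x'_j)-1\big),\qquad H=\frac1N\sum_{i<j}h(y_i,y_j).$$

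Averaging over each edge gives

$$M:=\mathbb E_{\mathbb Q}[L_G(x)L_G(x')]=\prod_{i<j}\Big(1+\frac p{1-p}h(y_i,y_j)\Big)\le e^{cH+O(1)}. \tag{B1}$$

Non-reconstruction is used only to prove

$$\mathbb E_{\mathbb P}\big[(\mu_G^{\rm pl})^{\otimes2}(H>\delta N)\big]\to0\quad\text{for every }\delta>0. \tag{B2}$$

**Step 1: proof of (B2).** Let $T$ be a labelled forest of depth at most $r$, rooted at $1,2,3,4$, and define $A_T$ as in Lemma 6. Consider the following reference law. The variables on $T$ follow the broadcast, the others are independent with law $\nu$, and edges between non-interior vertices are planted as usual.

The density of $\mathbb P(\cdot\,|A_T)$ with respect to this law is proportional to the product of $1-pw_{ij}$ over the non-edges touching the interior. That product lies in $[0,1]$. By balance, it converges in probability to $e^{-cn}$, where $n$ is the number of interior vertices. The two laws are thus at vanishing total variation distance, and $\mathbb P(A_T)/\mathbb Q(A_T)\to1$. In particular, the neighbourhoods converge to independent broadcasts.

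Under the reference law, the four roots are independent of the rest of the graph given the values at depth $r$. Hence the $\mu^{\rm pl}_G$-law of $(x_1,\dots,x_4)$ is at expected distance at most $4\tau_r+o(1)$ from $\nu^{\otimes4}$. Let $r\to\infty$. Since $h$ is bounded and centred, $\mathbb E(H/N)^2\to0$ for two posterior samples. This proves (B2).

**Step 2: a tail bound.** Let $\mathbb P_0$ be the law under which the $y_i$ are independent with law $\nu\otimes\nu$. Fix $c'$ with $c<c'<\lambda^{-2}$. We claim that, for some $\delta>0$ and $C<\infty$,

$$\mathbb P_0(H\ge s)\le Ce^{-c's}\qquad(0\le s\le\delta N). \tag{B3}$$

We use the Bernstein inequality of Arcones and Giné [23, Proposition 2.3]. If a symmetric kernel $h_1$ is bounded and has mean zero in each argument, and $H_1=N^{-1}\sum_{i<j}h_1(y_i,y_j)$, then, with a universal constant $K$,

$$\mathbb P_0(|H_1|\ge s)\le K\exp\Big(-\frac{s/K}{\|h_1\|_2+(\|h_1\|_\infty^2\,s/N)^{1/3}}\Big). \tag{B4}$$

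The operator with kernel $h$ is $W_0\otimes W_0$. Its nonzero eigenvalues $\gamma_a$ are square summable and at most $\lambda^2$ in modulus. Their eigenfunctions are bounded and centred. Write $h=h_0+h_1$, where $h_0$ is a finite part of the spectral expansion, and write $H=H_0+H_1$ accordingly. Choose $\zeta>0$ with $(1-\zeta)^2>c'\lambda^2$.

If $h_0$ contains enough terms and $\delta$ is then taken small, (B4) gives $\mathbb P_0(H_1\ge\zeta s)\le Ke^{-c's}$ for $s\le\delta N$.

Next, $H_0\le\frac12\lambda^2|\xi|^2+O(1)$, where $\xi$ is $N^{-1/2}$ times a sum of independent, bounded, centred vectors with identity covariance. Apply the scalar Bernstein inequality on a finite net of directions. For $t/N$ small, this gives $\mathbb P_0(|\xi|^2\ge t)\le Ce^{-(1-\zeta)t/2}$. After decreasing $\delta$, we get $\mathbb P_0(H_0\ge(1-\zeta)s)\le Ce^{-c's}$. This proves (B3).

**Step 3: the second moment.** By (B1) and (B3), $M\mathbf 1_{H\le\delta N}$ is uniformly integrable under $\mathbb P_0$. The limit theorem for degenerate U-statistics [24, Section 5.5] states that $H$ converges in law to $\frac12\sum_a\gamma_a(\xi_a^2-1)$, with independent standard Gaussians $\xi_a$. Also,

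$$\ln M=cH-\tfrac{c^2}4\sum_a\gamma_a^2+o(1)\quad\text{in probability.}$$

Put $b_j=\operatorname{tr}W_0^j$, so that $\sum_a\gamma_a^j=b_j^2$. The Gaussian integrals give

$$\mathbb E_0[M;\,H\le\delta N]\to\Xi:=\exp\Big(\sum_{j\ge3}\frac{c^jb_j^2}{2j}\Big)<\infty .$$

By (B2), there is a set $\mathcal G$ of graphs with $\mathbb P(\mathcal G)\to1$ on which $(\mu_G^{\rm pl})^{\otimes2}(H\le\delta N)\ge1-o(1)$ uniformly. Let $Y=L_G\mathbf 1_{\mathcal G}$. Then

$$\mathbb E_{\mathbb Q}Y\to1,\qquad\mathbb E_{\mathbb Q}Y^2\le\Xi+o(1).$$

The Cauchy–Schwarz inequality gives $\mathbb P\triangleleft\mathbb Q$.

Finally, the numbers of $j$-cycles converge to independent Poisson variables, by the usual computation of factorial moments. Their means are $c^j/(2j)$ under $\mathbb Q$. Under $\mathbb P$, and hence under $\mathbb Q$ weighted by $Y$, the means are $(1+b_j)c^j/(2j)$.

Janson's theorem [25, Theorem 1] states that, given these limits and the second moment bound above, $Y$ converges in law under $\mathbb Q$. The limit is almost surely positive if every $b_j>-1$.

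Now $1+b_j=\operatorname{tr}W^j$ is the weight of a $j$-cycle. It is positive under the extra hypothesis of the lemma, because for $q>3$ the torus contains three open sets at mutual distance greater than $1$. Since $L_G\ge Y$, we obtain $\mathbb Q\triangleleft\mathbb P$. ∎

## Appendix C: Proof of Lemma 10

### 1. Second moment

Since $c\lambda^2=o(1)$, by Appendix B it suffices to check (B2). We use an entropy–energy inequality of the kind introduced for colorings by Achlioptas and Naor [26].

Let $\omega$ be a probability density with respect to $u\otimes u$, with uniform marginals, and put $I=\int\varphi(\omega)$. Let $\Gamma$ be convolution with $\tilde g\otimes\tilde g$. Its norm on $L^2$ and on $L^\infty$ is $\bar g^2$, where $\bar g=\int\tilde g\,du=V^{-1+o(1)}$. Since $\omega-1$ has zero marginals,

$$z^2\langle\omega,h\omega\rangle=\langle\omega-1,\Gamma(\omega-1)\rangle .$$

Let $T=V^{1-\varepsilon/2}$, and split $\omega-1=\omega_1+\omega_2$ with $\omega_2=(\omega-1)\mathbf 1_{\omega>T}$. We have $\varphi(s)\ge(s-1)^2/(2T)$ for $s\le T$, and $\varphi(s)\ge s(\ln T-1)$ for $s>T$. Hence

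$$\|\omega_1\|_\infty\le T,\qquad\|\omega_1\|_2^2\le2TI,\qquad\|\omega_2\|_1\le\frac I{\ln T-1}.$$

The Cauchy–Schwarz inequality and the uniform marginals give $\Gamma\omega_2\le\Gamma\omega\le J_\ell/V$ pointwise. Therefore

$$\alpha\langle\omega,h\omega\rangle\le\frac\alpha{z^2}\Big(2T\bar g^2+\frac{2T\bar g^2+J_\ell/V}{\ln T-1}\Big)I\le\Big(1-\frac\varepsilon3\Big)I \tag{C1}$$

for large $q$, because $\alpha T\bar g^2\to0$ and $\alpha J_\ell/V\le(1-\varepsilon+o(1))\ln V$.

Fix such a $q$. Let $\mathcal U$ be the event that the empirical measures of $x$ and $x'$ are within $\delta_N$ of $u$, in a metric for weak convergence. Let $\delta_N\to0$ slowly enough that two posterior samples lie in $\mathcal U$ w.h.p.

Put $s=(1-\varepsilon/3)^{-1}$. The kernel $h$ agrees almost everywhere with its upper semicontinuous envelope. Sanov's theorem, Varadhan's upper bound, compactness and (C1) then give $\mathbb E_0[e^{scH};\mathcal U]\le e^{o(N)}$. By (1) and (B1),

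$$\mathbb E_{\mathbb P}\big[(\mu^{\rm pl}_G)^{\otimes2}(\mathcal U,\,H>\delta N)\big]\le\frac1N+N\,\mathbb E_0[M;\,\mathcal U,\,H>\delta N]\le\frac1N+e^{-(s-1)c\delta N+o(N)} .$$

This proves (B2), and hence part (a).

### 2. A recursive estimator

Choose $\alpha$ so that $\Theta:=\rho\ell^D=(1+\varepsilon)\ln V/\kappa_1$, and divide all lengths by $\ell$. For $0<\vartheta<1$, let

$$v=\ln(1-\vartheta g),\qquad\kappa_\vartheta=\int\big(\vartheta g+(1-g)v\big)\,dx .$$

As $\vartheta\to1$, $\kappa_\vartheta\to\kappa_1$. Fix $\vartheta$ with $(1+\varepsilon)\kappa_\vartheta>\kappa_1$, and then a small $\delta>0$. The constants below may depend on $\vartheta$, but not on $\delta$ or $r$.

We claim that at every depth $r$ the root has an estimator whose error is symmetric, independent of the true value, and larger than $\delta$ with probability at most $\delta$. This implies reconstruction, and it is trivial for $r=0$.

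Assume the claim at depth $r$, and let $y_j$ be the estimates of the children. Define

$$\Phi(y)=\sum_jv(y_j-y),$$

and output a uniform point of $\{\Phi\ge\max\Phi-1\}$. This rule commutes with translations and with $y\mapsto-y$, so we need only bound the error when the root is at $0$.

The $y_j$ then form a Poisson process of intensity $\Theta F(y)\,dy$, where $F$ is $f_\ell(\ell\,\cdot)$ convolved with the previous error law. The function $F$ is even, and $\|F-(1-g)\|_\infty\le C\delta$ for large $q$.

*Nearby points.* We have $\mathbb E\Phi=\Theta\,v*F$, and

$$v*(1-g)=\int v\,dx+\sum_{n\ge1}\frac{\vartheta^n}n\,g^n*g .$$

The sum is a nonzero, compactly supported, positive definite function. It therefore has a unique maximum at $0$, with negative definite Hessian. The function $v*F$ is even, and it is within $C\delta$ of $v*(1-g)$ in $C^2$. So for small $\delta$,

$$(v*F)(y)\le(v*F)(0)-C^{-1}|y|^2\qquad\text{on }[-3,3]^D.$$

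On this cube, $\Phi/\Theta$ has variance $O(1/\Theta)$ at each point, and its Lipschitz constant has bounded expectation. It is thus uniformly close to $v*F$ in probability. With probability $1-o(1)$, no point of the cube with $|y|>\delta$ can be output, and

$$\Phi(0)-1\ge\Phi_*:=\Theta\Big(\int(1-g)v\,dx-C\delta\Big).$$

*Distant points.* Cover the rest of the torus by $O(V\delta^{-D})$ cells of diameter at most $\delta$. In each cell choose a point $y\notin[-3,3]^D$. On that cell, $\Phi\le\Phi^+:=\sum_jv^+(y_j-y)$, where $v^+=\min\{0,v+C\delta\}$. We have $F\ge1-C\delta$ on the support of $v^+(\cdot-y)$, so the Poisson exponential formula gives

$$\mathbb E\,e^{\Phi^+}\le\exp\Big(-\Theta\Big(\vartheta\int g\,dx-C\delta\Big)\Big).$$

By Markov's inequality, $\Phi^+\ge\Phi_*$ has probability at most $e^{-\Theta(\kappa_\vartheta-C\delta)}$. For small $\delta$ this is $o(1/V)$, and a union bound excludes all the cells.

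All these estimates are uniform in $r$. For large $q$ the induction therefore closes, which proves part (b). ∎
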